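# Efficiency Bound of Tractable Conditional Likelihoods for Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** An intractable normalization constant can be avoided by conditioning each observation on a random neighborhood, at the price of some Fisher information. We determine the smallest such price for Boltzmann machines, over all randomized neighborhoods whose conditional normalization constant has a sum–product circuit of size $S$. Let $\tau(w)$ be the number of vertices that must be deleted from the interaction graph to reduce its treewidth to $w$, and let the parameters be bounded by $\beta\le1$. On every graph, the information of essentially $\tau(C\beta^{-2}\log S)$ parameters is lost. On bounded-degree graphs in the tree uniqueness region, neighborhoods built from random codes attain this bound up to constants. An averaged form of the law holds at every temperature. In particular, the optimal inefficiency on the $k$-dimensional lattice has order $(\beta^2/\log S)^{1/(k-1)}$, and no subexponential cost raises the efficiency above $3/4$ on a random cubic graph.

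**Keywords:** conditional likelihood; stochastic local Z-estimator; efficiency; sum–product circuit; treewidth

## 1. Introduction

Several estimators for unnormalized discrete models share one construction. A set $e$ containing the observation $x$ is drawn by a known rule $q(e|x)$, and the likelihood of $x$ given $e$ is maximized. The coding method [1], randomized pseudo-likelihood and block composite likelihood [2–4], and ranking-based noise contrastive estimation [5] all have this form.

Kanamori [6] studied the construction for a general rule $q$. He showed that the conditional likelihood is the best stochastic local Z-estimator for a fixed $q$, and that suitably enlarging the neighborhoods cannot reduce its efficiency. Related comparisons appear in [7]. These results leave the design problem open: how efficient can the estimator be for a given amount of computation?

The number of points in $e$ is not the right measure of computation. A neighborhood can be exponentially large and still be summed by dynamic programming, and its shape can depend on the observation in a complicated way. We therefore allow every rule $q$, and charge for the additions and multiplications needed to normalize the conditional likelihood.

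For Boltzmann machines, the answer is a graph parameter. Let $\tau(w)$ be the least number of vertices whose deletion leaves treewidth at most $w$. Let $L(S,\beta)$ be the minimax information loss, measured as a number of parameters, when the cost is at most $S$ and all parameters lie in $[-\beta,\beta]$. We prove

$$
(1-\varepsilon)\,\tau\big(C_\varepsilon\beta^{-2}\log S\big)\ \le\ L(S,\beta)\ \le\ C\,\tau\big(c\beta^{-2}\log S\big)+\frac1n, \tag{1}
$$

where $n$ is the number of vertices. The lower bound holds for every graph and every $\beta\le1$, and it extends to rules tuned on a pilot sample. The upper bound holds for bounded-degree graphs throughout the tree uniqueness region, once $S$ exceeds a fixed power of $n$. At arbitrary temperatures, we obtain matching bounds after a small random perturbation of the parameter. None of these bounds uses a complexity assumption.

The main step converts a circuit into a statistical statement. Every small circuit determines a set of spins whose deletion leaves small treewidth. The neighborhood itself need not reveal these spins. However, a short additional message reveals them, and a short message cannot account for the information that they carry.

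Section 2 defines the loss and the cost. Section 3 contains the structural result on circuits, and Section 4 derives the lower bounds. Section 5 constructs matching designs and gives examples. Section 6 treats general algorithms and discusses earlier work. Section 7 concludes.

## 2. Preliminaries

We write $\mathbb E$ for expectation, $\mathbb V$ for the covariance matrix, $H$ for entropy and $I$ for mutual information. Logarithms are natural, and $\succeq$ is the order of non-negative definiteness.

Let $\Gamma=(V,\mathcal E)$ be a simple graph with $n\ge2$ vertices. Its treewidth is denoted by $\mathrm{tw}(\Gamma)$. For $w\geq0$, define

$$
\tau(w)=\min\{|B| : B\subset V,\ \mathrm{tw}(\Gamma-B)\le w\}.
$$

The Boltzmann machine on $\mathcal X=\{-1,1\}^V$ is

$$
p_\theta(x)=\frac{\exp\{\theta^Tt(x)\}}{Z_\theta},\qquad t(x)=\big((x_i)_{i\in V},(x_ix_j)_{ij\in\mathcal E}\big).
$$

The parameter $\theta=(h,J)\in\mathbb R^d$ consists of the fields $h$ and the couplings $J$, so $d=n+|\mathcal E|$. Put $\Theta_\beta=[-\beta,\beta]^d$. The Fisher information is $G_\theta=\mathbb V_\theta[t]$. For a $d$ by $d$ matrix, $\mathrm{tr}_V$ denotes the trace of the block belonging to the fields.

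### 2.1. Stochastic Neighborhoods and Information Loss

A *design* is a conditional probability $q(e|x)$ that does not depend on $\theta$, where $e$ ranges over a finite set. The neighborhood represented by $e$ is $\{x:q(e|x)>0\}$, which is assumed to be non-empty. Different labels $e$ may represent the same set. We have

$$
p_\theta(x|e)=\frac{q(e|x)\exp\{\theta^Tt(x)\}}{Z_{\theta,e}},\qquad 
Z_{\theta,e}=\sum_{x}q(e|x)\exp\{\theta^Tt(x)\},
$$

and the marginal probability of $e$ is $P_\theta(e)=Z_{\theta,e}/Z_\theta$. The information splits as

$$
G_\theta=G^I_\theta+G^E_\theta,\qquad 
G^I_\theta=\mathbb E_\theta\big[\mathbb V_\theta[t|e]\big],\qquad 
G^E_\theta=\mathbb V_\theta\big[\mathbb E_\theta[t|e]\big].
$$

When $G^I_\theta$ is invertible, its inverse is the least asymptotic variance among stochastic local Z-estimators for $q$. The conditional likelihood attains it [6, Theorem 1]. The discarded part $G^E_\theta$ is the Fisher information of $e$.

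We measure the loss by

$$
\ell_\theta(q)=\mathrm{tr}(G_\theta^{-1}G^E_\theta)\in[0,d].
$$

This quantity is invariant under reparametrization, and $1-\ell_\theta(q)/d$ is the mean efficiency over the canonical directions. At $J=0$, the field block $G_{VV}$ of $G_\theta$ is diagonal with entries at most one. Since $G_\theta^{-1}\succeq\mathrm{diag}(G_{VV}^{-1},0)$, we obtain

$$
\ell_\theta(q)\ge\mathrm{tr}_V\,G^E_\theta\qquad\text{when }J=0. \tag{2}
$$

### 2.2. Computational Cost

A *sum–product circuit* is a finite acyclic network with one output wire and three kinds of gates.

- An input gate supplies a function $c\exp(\alpha^T\theta)$, with arbitrary $c>0$ and $\alpha\in\mathbb R^d$.
- A sum gate adds the values on one or more incoming wires.
- A product gate multiplies the values on two incoming wires.

The value of a gate may be reused. The size of the circuit is its number of wires.

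A design has *cost at most $S$* if, for every $e$, the function $\theta\mapsto Z_{\theta,e}$ has a circuit of size at most $S$. We assume $S\ge2$. Drawing $e$ and finding its circuit are free of charge, which strengthens the lower bounds. This is the usual model of exact inference by compilation [8], with more general inputs.

**Example 1** (Explicit lists)**.** Neighborhoods with at most $K$ points have cost at most $K+1$, whatever the weights are. This covers the stochastic pseudo-likelihood and conditional likelihoods based on sampled alternatives.

**Example 2** (Conditioning on spins)**.** Choose $B\subset V$ independently of $x$, and put $e=\{y:y_B=x_B\}$. If $\mathrm{tw}(\Gamma-B)\le w$, the junction tree algorithm gives cost $n2^{O(w+1)}$. This covers the coding method, random blocks and tree-structured blocks.

Our objects of study are

$$
L(S,\beta)=\inf_q\sup_{\theta\in\Theta_\beta}\ell_\theta(q),\qquad
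\mathrm{eff}(S,\beta)=\sup_q\,\sup\{\eta: G^I_\theta\succeq\eta G_\theta\text{ for all }\theta\in\Theta_\beta\},
$$

where $q$ ranges over designs of cost at most $S$.

## 3. Circuits and Vertex Deletion

We show that a circuit gives a short description of the spins on a deletion set. Parse trees are a standard tool for monotone circuits [9]. Here we select wires from a parse tree greedily, so that each selected wire reveals many new spins.

A *bramble* is a family of non-empty connected vertex sets, any two of which intersect or are joined by an edge. We use the theorem of Seymour and Thomas [10]: a graph of treewidth at least $k$ has a bramble such that every set of at most $k$ vertices is disjoint from some member.

**Lemma 1.** *Let $q$ have cost at most $S$, and let $w\ge1$ be an integer with $\tau(3w)\ge1$. There are a message $R=R(x,e)$ and a set $F=F(e,R)\subset V$, both defined without reference to $\theta$, with the following properties.*

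1. *The pair $(e,R)$ determines $x_F$.*
2. *$|F|\ge\tau(3w)$.*
3. *Under any distribution of $x$,*

$$
H(R|e)\le\frac{\log(2S)}{w}\,\mathbb E|F|. \tag{3}
$$

**Proof.** Fix $e$ and its circuit, and discard the wires that do not lead to the output.

A *parse tree* of a wire is obtained by unfolding the circuit below that wire into a tree, keeping one incoming wire at each sum gate and both at each product gate. Its *exponent* is the sum of the vectors $\alpha$ at its leaves. A parse tree of the output wire is called *complete*. Distinct exponentials are linearly independent, and all coefficients are positive. Hence the exponents of complete parse trees are exactly the vectors $t(x)$ with $q(e|x)>0$.

For a wire $\omega$, let $\mathcal A(\omega)$ be the set of exponents of its parse trees. A *context* of $\omega$ is a complete parse tree from which the subtree at one occurrence of $\omega$ has been removed. Let $\mathcal B(\omega)$ be the set of exponents of contexts. Any parse tree of $\omega$ fits into any context, so

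$$
\mathcal A(\omega)+\mathcal B(\omega)\subset t(\mathcal X)\subset\{-1,1\}^d. \tag{4}
$$

Call a coordinate *inner* for $\omega$ if it is non-constant on $\mathcal A(\omega)$, and *outer* if it is non-constant on $\mathcal B(\omega)$. No coordinate is both, because it would then take at least three values in (4). Let $\Phi(\omega)$ be the set of vertices that are neither inner nor outer. We need three facts.

(a) If a complete parse tree with exponent $t(x)$ contains $\omega$, then $\omega$ determines $x_{\Phi(\omega)}$. This is immediate from the definition.

(b) No edge joins an inner vertex $i$ to an outer vertex $j$. Otherwise, a change of the element of $\mathcal A(\omega)$ can flip $x_i$ while keeping $x_j$. This flips $x_ix_j$, so the coordinate $ij$ is inner. By symmetry it is also outer, which is impossible.

(c) In a parse tree, every inner vertex of $\omega$ fails to be outer for at least one child of $\omega$. If $\omega$ leaves an input gate, it has no inner vertices. If it leaves a product gate, each inner vertex is inner for one of the two children. If it leaves a sum gate and its child is $\omega'$, we may change the choice at that gate within any context of $\omega'$. Thus $\mathcal A(\omega)+\mathcal B(\omega')\subset\{-1,1\}^d$, and no coordinate can vary on both sets.

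Now fix, for each $x$ with $q(e|x)>0$, a complete parse tree $T$ with exponent $t(x)$. Start with $F=\emptyset$ and an empty list $R$. While some wire $\omega$ of $T$ satisfies $|\Phi(\omega)\setminus F|\ge w$, append the first such wire to $R$ and add $\Phi(\omega)$ to $F$. At termination,

$$
|F|\ge w|R|,\qquad |\Phi(\omega)\setminus F|<w\quad\text{for every wire }\omega\text{ of }T. \tag{5}
$$

Property 1 follows from (a).

Suppose that $\mathrm{tw}(\Gamma-F)\ge3w$, and take a bramble of $\Gamma-F$ as above with $k=3w$. By (5), for each wire $\omega$ of $T$ some member avoids $\Phi(\omega)$. By (b), the members avoiding $\Phi(\omega)$ either all consist of inner vertices or all consist of outer vertices. Call $\omega$ *heavy* in the first case.

The output wire has no outer vertices, so it is heavy. Descending in $T$, we reach a heavy wire $\omega$ with no heavy child. By (5), some member of the bramble avoids $\Phi(\omega)$ and the sets $\Phi(\omega')$ of its at most two children. A vertex of this member is inner for $\omega$ and outer for every child, contrary to (c). Hence $\mathrm{tw}(\Gamma-F)<3w$, which gives Property 2.

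In particular, $R$ is non-empty. The weights $(2S)^{-|R|}$ sum to at most one over all non-empty lists of wires. Therefore $H(R|e)\le\mathbb E|R|\log(2S)$, and (5) gives (3). □

## 4. Efficiency Bounds under a Cost Constraint

### 4.1. An Information Inequality

The set $F$ depends on the observation, and its spins become known only after $R$ is disclosed. We handle both difficulties by placing a prior on the fields and passing through mutual information.

Let $\pi$ be a product of densities proportional to $\exp(-U_i)$ on intervals, with $U_i''\ge\sigma^{-2}$. It satisfies the logarithmic Sobolev inequality [11]

$$
\mathbb E_\pi[f\log f]-\mathbb E_\pi[f]\log\mathbb E_\pi[f]\le\frac{\sigma^2}{2}\,\mathbb E_\pi\big[f\,\|\nabla\log f\|^2\big] \tag{6}
$$

for smooth $f>0$. With $\bar h=\mathbb E_\pi[h]$, Herbst's argument gives

$$
\log\mathbb E_\pi\exp\{g^T(h-\bar h)\}\le\sigma^2\|g\|^2/2,\qquad g\in\mathbb R^n. \tag{7}
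$$

**Lemma 2.** *Fix $J$ and let $h\sim\pi$, with $\pi$ as above. Suppose that each interval has length at most $2\delta$, each $h_i$ has variance at least $v$, and $|\mathbb E_\theta[x_i]|\le1-\kappa$ on the support of $\pi$, where $\kappa>0$. Put $a=(\kappa v\exp(-4\delta)/\sigma^2)^2$. Then every design of cost at most $S$ satisfies, for every integer $w\ge1$,*

$$
\mathbb E_\pi\big[\mathrm{tr}_V\,G^E_\theta\big]\ge\Big(a-\frac{2\log(2S)}{\sigma^2w}\Big)\tau(3w). \tag{8}
$$

**Proof.** We may assume that both factors on the right are positive. Take $R$ and $F$ from Lemma 1.

Apply (6) to $f(h)=P_\theta(e)$ and sum over $e$. Since $\nabla_h\log P_\theta(e)=\mathbb E_\theta[x|e]-\mathbb E_\theta[x]$, this gives $I(h;e)\le\frac{\sigma^2}{2}\mathbb E_\pi[\mathrm{tr}_V G^E_\theta]$. The chain rule and (3) then yield

$$
I(h;e,R)\le\frac{\sigma^2}{2}\mathbb E_\pi\big[\mathrm{tr}_V\,G^E_\theta\big]+\frac{\log(2S)}{w}\mathbb E|F|. \tag{9}
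$$

For a lower bound, put $g_i=x_i\mathbf 1[i\in F]$. The vector $g$ is a function of $(e,R)$, and $\|g\|^2=|F|$. Define $\psi_i(h)=\mathbb E_\theta[g_i]$ and $\phi_i(h)=P_\theta(i\in F)$. The law of $(e,R)$ given $x$ does not depend on $\theta$, so

$$
\frac{\partial\psi_i}{\partial h_i}=\mathbb E_\theta\big[\mathbf 1[i\in F](1-x_i\mathbb E_\theta[x_i])\big]\ge\kappa\phi_i,\qquad 
\Big|\frac{\partial\phi_i}{\partial h_i}\Big|\le2\phi_i.
$$

Fix all fields except $h_i$. By the second inequality, the minimum of $\phi_i$ over $h_i$ is at least $\exp(-4\delta)$ times its mean. Also, a function of $h_i$ with derivative at least $b\ge0$ has covariance at least $bv$ with $h_i$. Applying this to $\psi_i$ and averaging over the other fields, we get

$$
\mathbb E[g_i(h_i-\bar h_i)]\ge\kappa v\exp(-4\delta)\,P(i\in F)=\sigma^2\sqrt a\,P(i\in F).
$$

For each value of $(e,R)$, use the variational formula for relative entropy with the test function $\sqrt a\,g^T(h-\bar h)$. By (7),

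$$
I(h;e,R)\ge\sqrt a\,\mathbb E[g^T(h-\bar h)]-\frac{a\sigma^2}{2}\mathbb E|F|\ge\frac{a\sigma^2}{2}\mathbb E|F|.
$$

Combining this with (9) and $|F|\ge\tau(3w)$ proves (8). □

### 4.2. Lower Bounds for Every Graph

In practice, a design may be tuned on other observations. We therefore let $q$ be an arbitrary function of a pilot sample of size $m\ge0$, drawn from $p_\theta$ independently of $x$. The case $m=0$ is the setting of Section 2.

**Theorem 1.** *Let $\Gamma$ be any graph.*

*(a) For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $0<\beta\le1$, and let a design of cost at most $S$ be chosen from a pilot sample of size $m$. Then some $\theta\in\Theta_\beta$ satisfies*

$$
\mathbb E[\ell_\theta(q)]\ \ge\ \mathbb E\big[\mathrm{tr}_V\,G^E_\theta\big]\ \ge\ (1-\varepsilon)\,\tau\big(C_\varepsilon(\beta^{-2}+m\beta^{-1})\log S\big),
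$$

*where the expectation is over the pilot sample.*

*(b) Suppose that $\theta^0=(h^0,J^0)$ satisfies $|h^0_i|+\sum_j|J^0_{ij}|\le\lambda$ for all $i$, and let $0<\delta\le1$. For every fixed design of cost at most $S$, some $\theta=(h,J^0)$ with $\|h-h^0\|_\infty\le\delta$ satisfies*

$$
\mathrm{tr}_V\,G^E_\theta\ge c_\lambda\,\tau\big(C_\lambda\delta^{-2}\log S\big),
$$

*where the positive constants depend only on $\lambda$.*

**Proof.** (a) Let $\gamma\in(0,1)$ be small, and set

$$
J=0,\qquad\delta=\gamma\beta,\qquad\sigma^{-2}=(\gamma\delta)^{-2}+2m/\delta.
$$

Draw the fields independently from $N(0,\sigma^2)$ conditioned on $[-\delta,\delta]$. Let $s_i$ be the sum of the $i$-th spins in the pilot sample. Given that sample, the design is fixed and the fields are independent, with

$$
U_i(u)=\frac{u^2}{2\sigma^2}-s_iu+m\log\cosh u.
$$

Since $m\sigma^2\le\delta/2$, we have $\sigma^{-2}\le U_i''\le(1+\gamma)\sigma^{-2}$. The minimizer $u_i$ of $U_i$ satisfies $|u_i|\le\sigma^2|s_i|\le\delta/2$.

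It follows that $(h_i-u_i)/\sigma$ is supported on an interval containing $[-1/(2\gamma),1/(2\gamma)]$. On its support, it has an unnormalized density between $\exp\{-(1+\gamma)z^2/2\}$ and $\exp(-z^2/2)$. Its variance therefore tends to one as $\gamma\to0$, uniformly in $\beta$, $m$ and the pilot sample. We can also take $\kappa=1-\gamma$, because $\mathbb E_\theta[x_i]=\tanh h_i$.

Thus $a\ge1-\varepsilon/2$ in Lemma 2 for some $\gamma$ depending only on $\varepsilon$. Apply that lemma conditionally on the pilot sample, with $w=\lceil4\log(2S)/(\varepsilon\sigma^2)\rceil$, and then average over the sample. The claimed bound holds on average over the prior, and hence for some $\theta$. The inequality for $\ell_\theta$ is (2).

(b) Draw $h_i-h_i^0$ from $N(0,\delta^2)$ conditioned on $[-\delta,\delta]$. Lemma 2 applies with $\sigma=\delta$, $v=\delta^2/4$ and $\kappa=1-\tanh(\lambda+1)$. Then $a$ depends only on $\lambda$. Take $w=\lceil4\log(2S)/(a\delta^2)\rceil$. □

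If $G^I_\theta\succeq\eta G_\theta$, then $\mathrm{tr}_V G^E_\theta\le(1-\eta)n$. Part (a) therefore also gives

$$
1-\mathrm{eff}(S,\beta)\ge\frac{1-\varepsilon}{n}\,\tau\big(C_\varepsilon\beta^{-2}\log S\big). \tag{10}
$$

## 5. Designs That Attain the Bounds

In this section, $\Gamma$ has maximum degree at most $\Delta$, where $\Delta\ge3$.

### 5.1. The Minimax Loss

The tree uniqueness region is given by $(\Delta-1)\tanh\beta<1$, which implies $\beta<1$. In this region, put

$$
D=1+\frac{\Delta\tanh\beta}{1-(\Delta-1)\tanh\beta},\qquad M_B=\mathbb V_\theta\big[\mathbb E_\theta[t|x_B]\big].
$$

The following estimates are proved in the Appendix.

**Lemma 3.** *Let $(\Delta-1)\tanh\beta<1$ and $\theta\in\Theta_\beta$.*

*(a) $G_\theta\succeq g_0\,\mathrm{Id}$, where $g_0>0$ depends only on $\Delta$.*

*(b) $\mathrm{tr}_V M_B\le D^2|B|$ and $\mathrm{tr}\,M_B\le(2\Delta+1)D^2|B|$. For a random set $B$ independent of $x$,*

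$$
\mathbb E[M_B]\preceq2(\Delta+1)D^2\max_iP(i\in B)\,\mathrm{Id}.
$$

Conditioning on spins alone allows treewidth of order $\log S$. To gain the factor $\beta^{-2}$, we also restrict each group of remaining spins to a random code containing its observed value. Random pools of states were used for sampling by Neal [12], and our estimate of their effect is a soft covering argument in the spirit of Wyner [13].

**Theorem 2.** *Fix $\beta_0>0$ with $(\Delta-1)\tanh\beta_0<1$. There are $c,C>0$, depending only on $\Delta$ and $\beta_0$, with the following property. Let $0<\beta\le\beta_0$ and $S\ge n^C$. Let $B$ be a random vertex set that always satisfies $\mathrm{tw}(\Gamma-B)\le c\beta^{-2}\log S$. Then some design of cost at most $S$ satisfies, for all $\theta\in\Theta_\beta$,*

$$
\ell_\theta(q)\le C\,\mathbb E|B|+\frac1n,\qquad 
G^E_\theta\preceq\Big(C\max_iP(i\in B)+\frac1n\Big)G_\theta.
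$$

**Proof.** Put $c=1/(54\Delta(\Delta+1)^2)$, $w=c\beta^{-2}\log S$ and $K=\lfloor S^{1/3}\rfloor$.

*The design.* Draw $B$ independently of $x$. By Wood [14, Theorem 1], a graph of treewidth at most $w$ and degree at most $\Delta$ has a partition into bags of size at most $k=9\Delta(w+1)$ whose quotient graph is a forest. Fix such a partition of $\Gamma-B$.

Independently for each bag $Q$, choose a set $\mathcal C_Q\subset\{-1,1\}^Q$ uniformly among those that contain $x_Q$ and have size $K_Q=\min(K,2^{|Q|})$. The label $e$ records $B$, $x_B$ and these codes. Its neighborhood is

$$
\{y: y_B=x_B,\ y_Q\in\mathcal C_Q\text{ for every }Q\},
$$

and $q(e|y)$ is constant on this set.

*The cost.* Root the forest. For $y\in\mathcal C_Q$, compute

$$
\mu_Q(y)=f_Q(y)\prod_{Q'\text{ child of }Q}\ \sum_{y'\in\mathcal C_{Q'}}f_{QQ'}(y,y')\,\mu_{Q'}(y').
$$

Here $f_Q$ is the exponential of the terms within $Q$ and between $Q$ and $B$, and $f_{QQ'}$ is that of the terms between the two bags. Each is one input gate. Summing at the roots and multiplying the results, together with one input for $B$ and the constant $q$, gives $Z_{\theta,e}$. Each bag requires at most $3K^2+2K$ wires. The size is therefore at most $6nK^2$, which is at most $S$ when $C$ is large.

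*The loss caused by the codes.* Condition on $(B,x_B)$, and let $p$ be the conditional law of the other spins. Given any collection of spins, the mean of another spin has absolute value at most $\lambda=(\Delta+1)\beta$. Summing out one spin at a time gives, for $U\subset V\setminus B$,

$$
2^{|U|}\sum_{y_U}p(y_U)^2\le(1+\lambda^2)^{|U|}\le\exp(\lambda^2|U|). \tag{11}
$$

Let $\mathbb E_*$ refer to independent uniform codes of sizes $K_Q$, with no requirement to contain $x_Q$. For a function $\varphi$, define

$$
\xi(y)=\prod_Q\frac{2^{|Q|}}{K_Q}\mathbf 1[y_Q\in\mathcal C_Q],\qquad N_\varphi=\sum_yp(y)\varphi(y)\xi(y).
$$

The actual codes have density $N_1$ with respect to this reference law. Moreover, $\mathbb E_\theta[\varphi|e]=N_\varphi/N_1$ and $\mathbb E_*[N_\varphi]=\mathbb E_p[\varphi]$. Counting the codes that contain one or two specified points gives

$$
\mathbb E_*[\xi(y)\xi(y')]=\prod_Q\big(1-r_Q+r_Q2^{|Q|}\mathbf 1[y_Q=y'_Q]\big),\qquad 
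r_Q=\frac{2^{|Q|}-K_Q}{K_Q(2^{|Q|}-1)}\in\Big[0,\frac1K\Big].
$$

Expand $\mathbb E_*[N_\varphi^2]$ according to the set of bags in which the indicator term is chosen. The empty set contributes at most $\mathbb E_p[\varphi]^2$. By (11), a set of $j$ bags contributes at most $\|\varphi\|_\infty^2(\exp(\lambda^2k)/K)^j$. Thus

$$
\mathbb V_*[N_\varphi]\le\rho\|\varphi\|_\infty^2,\qquad\rho=\big(1+\exp(\lambda^2k)/K\big)^n-1.
$$

Our choice of $c$ gives $\exp(\lambda^2k)\le C_1S^{1/6}$, where $C_1$ depends only on $\Delta$. Hence $\rho\le4C_1nS^{-1/6}$ when $C$ is large.

Take $\varphi=t_j-\mathbb E_p[t_j]$, so that $\|\varphi\|_\infty\le2$ and $|N_\varphi|\le2N_1$. Splitting at $N_1=1/2$ and using Chebyshev's inequality, we obtain

$$
\mathbb E_\theta\big[\mathbb E_\theta[\varphi|e]^2\,\big|\,B,x_B\big]
=\mathbb E_*\Big[\frac{N_\varphi^2}{N_1}\Big]
\le2\,\mathbb E_*[N_\varphi^2]+2P_*(N_1<1/2)\le16\rho,
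$$

where $0/0$ is read as $0$.

The law of total covariance now gives $G^E_\theta=\mathbb E[M_B]+M'$, with $M'\succeq0$ and $\mathrm{tr}\,M'\le16d\rho$. For large $C$, this trace is at most $g_0/n$. Both claims follow from Lemma 3. □

**Corollary 1.** *For $\beta\le\beta_0$ and $S\ge n^C$, both inequalities in (1) hold. Consequently, for fixed $\Delta$ and $\beta\le\beta_0$, a sequence of graphs admits designs of polynomial cost whose mean efficiency tends to one uniformly on $\Theta_\beta$ if and only if $\tau(A\log n)=o(n)$ for some constant $A$.*

**Proof.** Use Theorem 1(a) with $m=0$, and Theorem 2 with a smallest deletion set. For the second assertion, take $S$ to be a power of $n$ and note that $n\le d\le(1+\Delta/2)n$. □

### 5.2. Arbitrary Temperatures

At low temperature, a single spin can reveal the phase of the whole system, so Lemma 3(b) fails. The same graph parameter nevertheless governs the loss after a small perturbation.

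Fix $\theta^0$ and $0<s\le1$. Independently draw $x^*\sim p_{\theta^0}$, $z\sim N(0,\mathrm{Id}_d)$ and $r$ uniform on $[0,s]$. Let $\Pi$ be the law of

$$
\theta=\theta^0+Y_r,\qquad Y_r=r\,t(x^*)+\sqrt r\,z.
$$

This is the perturbation used in Eldan's stochastic localization [15,16]. Each coordinate typically moves by $O(\sqrt s)$.

**Theorem 3.** *For every $b>0$, there are $c,C>0$, depending only on $\Delta$ and $b$, such that for all $\theta^0\in\Theta_b$, $0<s\le1$ and $S\ge n^C$,*

$$
c\,\tau\big(Cs^{-1}\log S\big)\le\inf_q\,\mathbb E_\Pi\big[\mathrm{tr}\,G^E_\theta\big]\le\frac2s\,\tau(c\log S).
$$

*The infimum is over designs of cost at most $S$.*

**Proof.** Since $\|t(x)\|^2=d$ for every $x$, the law of $x^*$ given $(r,Y_r)$ is $p_\theta$. We may therefore use $x^*$ as the observation $x$.

Let $W$ be any finite-valued variable generated from $x$ independently of $(r,z)$. The identity of Guo, Shamai and Verdú [17] states that

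$$
\frac{d}{dr}I(x;Y_r)=\frac12\,\mathbb E\big\|t-\mathbb E[t|Y_r]\big\|^2.
$$

It also holds conditionally on $W$. Subtract the two versions, use $I(W;Y_r)=I(x;Y_r)-I(x;Y_r|W)$, and integrate over $r$. This gives

$$
\mathbb E_\Pi\,\mathrm{tr}\,\mathbb V_\theta\big[\mathbb E_\theta[t|W]\big]=\frac2s\,I(W;Y_s). \tag{12}
$$

For the upper bound, condition on a smallest set $B$ with $\mathrm{tw}(\Gamma-B)\le c\log S$. By Example 2, the cost is at most $S$ for suitable $c$ and $C$. Apply (12) with $W=x_B$, and use $I(x_B;Y_s)\le|B|\log2$.

For the lower bound, take $R$ and $F$ from Lemma 1, with $w$ chosen below. There is nothing to prove if $\tau(3w)=0$. For $W=(e,R)$, the left side of (12) is at least

$$
\sum_i\mathbb E\big[\mathbf 1[i\in F]\,(1-|\mathbb E_\theta[x_i]|)^2\big].
$$

Consider the event that the coordinates of $z$ belonging to $i$ and its incident edges all lie in $[-1,1]$. It is independent of $F$ and has probability at least $2^{-\Delta-1}$. On this event, $|\mathbb E_\theta[x_i]|\le\tanh((\Delta+1)(b+2))$. The sum is therefore at least $c_1\mathbb E|F|$, where $c_1>0$ depends only on $\Delta$ and $b$.

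Since $I(e;Y_s)\ge I(e,R;Y_s)-H(R|e)$, Equations (3) and (12) give

$$
\mathbb E_\Pi\big[\mathrm{tr}\,G^E_\theta\big]\ge\Big(c_1-\frac{2\log(2S)}{sw}\Big)\mathbb E|F|.
$$

Taking $w=\lceil4\log(2S)/(sc_1)\rceil$ completes the proof. □

### 5.3. Examples

**Example 3** (Lattices)**.** Let $\Gamma$ be the grid $\{1,\dots,N\}^k$ with $k\ge2$. A cube of side $r$ has treewidth of order $r^{k-1}$. The lower estimate follows from the isoperimetric inequality [18].

Packing the grid with disjoint cubes of treewidth at least $2w$ shows that $\tau(w)\ge c_k\,n\,w^{-1/(k-1)}$ for $1\le w\le c_kN^{k-1}$. Indeed, each cube must lose at least $w$ vertices. Conversely, choose a uniform residue modulo $r$, and delete every site that has a coordinate with this residue. Each site is deleted with probability at most $k/r$, and the remaining treewidth is at most $r^{k-1}$.

Theorems 1 and 2, together with (10), give

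$$
\frac{L(S,\beta)}{d}\ \asymp\ 1-\mathrm{eff}(S,\beta)\ \asymp\ \Big(\frac{\beta^2}{\log S}\Big)^{1/(k-1)}
$$

for $\beta\le\beta_0$ and $n^C\le S\le\exp(c\beta^2N^{k-1})$. The constants depend only on $k$ and $\beta_0$.

**Example 4** (Expanders and complete graphs)**.** A bounded-degree expander has treewidth at least $c'n$, so $\tau(w)\ge c'n-w$. A constant fraction of the information is therefore lost unless $\log S$ is at least of order $\beta^2n$. For fixed $\beta$, a pilot sample of size $m$ lowers this requirement by at most a factor of order $m+1$.

For the complete graph, $\tau(w)\geq n-w-1$. By (10), even a fixed positive value of $\mathrm{eff}(S,\beta)$ requires $\log S$ to be at least of order $\beta^2n$.

**Example 5** (Random cubic graphs)**.** The leading constant in Theorem 1(a) gives a sharp answer here. For every $\gamma>0$ there is $\eta>0$ such that, with high probability, each vertex set $U$ with $|U|\le\eta n$ spans at most $(1+\gamma)|U|$ edges. This is the usual first moment estimate, and we use it as in [19].

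If $\mathrm{tw}(\Gamma-B)=o(n)$, adding $o(n)$ vertices to $B$ leaves only components of size at most $\eta n$. Counting edges gives

$$
3n/2\le3|B|+(1+\gamma)(n-|B|)+o(n).
$$

Thus $\tau(w)\ge(1/4-o(1))n$ whenever $w=o(n)$. For every fixed $\beta>0$, Equation (10) yields

$$
\mathrm{eff}(S,\beta)\le3/4+o(1)\qquad\text{whenever }\log S=o(n).
$$

On the other hand, with high probability the deletion of some $(1/4+o(1))n$ vertices leaves a forest [20]. Conditioning on them has cost $O(n)$. For small $\beta$, Lemma 3 gives $\mathrm{tr}_V G^E_\theta\le(1/4+O(\beta)+o(1))n$. Hence, in the limit of weak interactions, the minimax loss of field information is one quarter. Linear cost attains it, and no subexponential cost improves it.

## 6. Extensions and Relation to Existing Works

### 6.1. General Algorithms

Beyond the uniqueness region, the exponential barrier persists on worst-case graphs for arbitrary algorithms, even approximate ones. This conclusion needs a complexity assumption. It rests on the following unconditional reduction.

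**Theorem 4.** *Let $\Gamma$ have degree at most $\Delta$, and suppose that $G^I_\theta\succeq(1-\varepsilon)G_\theta$ on $\Theta_\beta$. Suppose that one can sample from $q(\cdot|x)$ and evaluate $\log p_\theta(x|e)$ on $\Theta_\beta$ with additive error at most $\zeta$. Put $a=\varepsilon(\Delta+1)^2\beta^2n$. Then, for any $\theta\in\Theta_\beta$, $O(\exp a)$ such calls estimate $\log Z_\theta$ within $a+2\zeta+6$, with probability at least $0.9$.*

**Proof.** For $\xi\in\{-1,1\}^V$, let $\theta^\xi$ have fields $\xi_ih_i$ and couplings $\xi_i\xi_jJ_{ij}$. Then $Z_{\theta^\xi}=Z_\theta$. If $\xi$ is uniform and $x\sim p_{\theta^\xi}$, then $x$ is uniform, so $e$ has law $P_0$.

Let $\xi'$ differ from $\xi$ in one coordinate, and put $v=\theta^{\xi'}-\theta^\xi$. Along the segment between the two parameters,

$$
v^TG^Ev\le\varepsilon\,v^TGv\le\varepsilon\|v\|_1^2\le4a/n.
$$

Differentiating $\sqrt{P_\theta(e)}$ along the segment and using the Cauchy–Schwarz inequality gives

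$$
\sum_e\Big(\sqrt{P_{\theta^\xi}(e)}-\sqrt{P_{\theta^{\xi'}}(e)}\Big)^2\le a/n.
$$

Gross's inequality [21] bounds $\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]$ on the uniform cube by $\frac12\sum_i\mathbb E(f(\xi)-f(\xi^{(i)}))^2$, where $\xi^{(i)}$ has its $i$-th coordinate flipped. Applying it to $f=\sqrt{P_{\theta^\xi}(e)}$ and summing over $e$, we get $I(\xi;e)\le a/2$.

The joint law of $(\xi,e)$ has density $W=P_{\theta^\xi}(e)/P_0(e)$ with respect to the product law $Q$. The event $W\ge1/2$ has joint probability at least $1/2$. By data processing,

$$
\frac a2\ge\frac12\log\frac{1}{Q(W\ge1/2)}-\log2,
$$

so $Q(W\ge1/2)\ge\exp(-a)/4$.

To sample from $Q$, draw $\xi$ and $x$ independently and uniformly, and then draw $e\sim q(\cdot|x)$. Two evaluations give the logarithm of

$$
Z_\theta W=2^n\exp\{t(x)^T\theta^\xi\}\,\frac{p_0(x|e)}{p_{\theta^\xi}(x|e)}
$$

within $2\zeta$. Repeat this $N=\lceil12\exp a\rceil$ times and report the largest value. The largest $W$ is at least $1/2$ with probability at least $0.95$. Since $\mathbb E_Q[W]=1$, it is at most $20N$ with probability at least $0.95$. Finally, $\log(20N)\le a+6$. □

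Assume that, for some $c>0$, no randomized algorithm approximates the maximum cut of cubic graphs within a factor $1+c$ in time $\exp(cn)$. This follows from the randomized gap exponential time hypothesis [22] by standard linear-size reductions [23].

For $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, Sly and Sun [24] reduce this problem to estimating $\log Z_\theta$ within $c'n$ on $\Delta$-regular graphs, with $h=0$ and $J\equiv-\beta$. Their gadgets have constant size. Theorem 4 with $\zeta=\varepsilon n$ therefore shows that, for some $\varepsilon>0$, no algorithm running in time $\exp(\varepsilon n)$ can sample and evaluate designs of efficiency $1-\varepsilon$ on all such graphs.

### 6.2. Several Neighborhoods per Observation

Suppose that $M$ neighborhoods are drawn independently for each observation and their scores are averaged. If $G^I_\theta$ is invertible, the asymptotic variance is

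$$
\Sigma_M=\frac1M(G^I_\theta)^{-1}+\Big(1-\frac1M\Big)\Sigma_\infty,
$$

where $\Sigma_\infty\succeq G_\theta^{-1}$ is the variance of the fully averaged estimator. Since $1/(1-u)\ge1+u$ on $[0,1)$, we have $\mathrm{tr}(G_\theta\Sigma_M)\ge d+\ell_\theta(q)/M$. Theorem 1(a) thus bounds the excess variance for every finite $M$. It gives no bound for $M=\infty$.

### 6.3. Relation to Existing Works

The results of [3,6,7] compare specified conditional or composite likelihoods. Later work gives guarantees for particular estimators under functional inequalities or mixing assumptions, including pseudo-likelihood [25] and contrastive divergence [26]. The latter can come within a constant factor of the Cramér–Rao bound. It is based on simulation and lies outside the class studied here.

Pozza and Zanella [27] showed that $K$ random walk proposals speed up sampling from log-concave targets by at most a polylogarithmic factor. Their setting corresponds to the explicit lists of Example 1. We know of no earlier efficiency bound covering all designs of a given circuit size.

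Treewidth is known to obstruct exact inference [28] and exact compilation into decomposable circuits [29]. Circuit lower bounds for approximating a given distribution have also been obtained, for example on grids [30]. In those problems the target function is prescribed. Here the statistician chooses the function to be summed, randomly and after seeing the data. Lemmas 1 and 2 quantify what this freedom can achieve.

El Alaoui and Montanari [31] showed that local methods are nearly optimal for estimating latent labels on amenable graphs under a small perturbation. The upper bound in Theorem 3 uses the related principle that a small boundary carries little entropy. The passage from Fisher information to mutual information through (6) is known; see [32]. Montanari [33] gave a different reduction from partition functions to estimation, for estimators that see only the sufficient statistic.

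## 7. Conclusions

We have determined, up to constants, the trade-off between the cost and the efficiency of conditional likelihoods on every bounded-degree graph. The characterization is minimax in the uniqueness region and holds on average at arbitrary temperatures. In the uniqueness region, an optimal design conditions on a treewidth deletion set, replaces the remaining bags by random codes, and sums by dynamic programming.

Three questions remain open. The first is the worst-case loss at low temperature, for which we have only a lower bound. The second is whether fully averaged composite likelihoods obey a law of the same kind. The third is whether (1) survives when subtraction and division are allowed in the circuit.

## Appendix. Proof of Lemma 3

(a) For each coordinate $j$ of $t$, choose a vertex $i(j)$ whose spin occurs in $t_j$. Let $N_j$ consist of $i(j)$ and its neighbors, and put

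$$
\varphi_j(x)=\frac{t_j(x)}{2^{|N_j|}\,p_\theta(x_{N_j}|x_{V\setminus N_j})}.
$$

For any $f$, the conditional mean of $\varphi_jf$ given $x_{V\setminus N_j}$ is the uniform average of $t_jf$ over $x_{N_j}$. Hence $\mathbb E_\theta[\varphi_jf]=0$ if $f$ does not depend on $x_{i(j)}$, and $\mathbb E_\theta[\varphi_jt_k]=\mathbf 1[j=k]$.

Each $\varphi_j$ is bounded in terms of $\Delta$ and depends only on spins within distance two of $i(j)$. The covariance matrix of $\varphi$ therefore has bounded entries and boundedly many non-zero entries in each row. Its norm is at most some $C_\Delta$. For $v\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$
\|v\|^4=\mathrm{Cov}_\theta(v^T\varphi,v^Tt)^2\le C_\Delta\|v\|^2\,v^TG_\theta v.
$$

(b) We use a recursive coupling, as in [34,35]. Let $\Psi^\Gamma_{ij}$ be the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $i$ to $j$, with $\Psi^\Gamma_{ii}=1$. This matrix is symmetric and its row sums are at most $D$, so its norm is at most $D$.

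We claim that, for arbitrary fields, the laws given $x_i=1$ and $x_i=-1$ have a coupling that disagrees at each $j$ with probability at most $\Psi^\Gamma_{ij}$. We use induction on the number of vertices.

The two laws are Boltzmann machines on $\Gamma-i$ whose fields differ by $2J_{ik}$ at each neighbor $k$ of $i$. Change these fields one at a time. A change at $k$ moves the law of $x_k$ by at most $\tanh\beta$ in total variation, and it leaves the conditional law given $x_k$ unchanged. By induction, consecutive laws can be coupled to disagree at $j$ with probability at most $\tanh\beta\cdot\Psi^{\Gamma-i}_{kj}$. Gluing the couplings and summing over $k$ proves the claim. The claim remains valid after conditioning on other spins, since that only deletes vertices and changes fields.

For $v\in\mathbb R^d$, define $\bar v\in\mathbb R^V$ by $\bar v_j=|v_j|+\sum_{k:jk\in\mathcal E}|v_{jk}|$. Then $\|\bar v\|^2\le2(\Delta+1)\|v\|^2$, and flipping $x_j$ changes $v^Tt$ by at most $2\bar v_j$.

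Reveal the spins of $B$ one at a time. When $x_i$ is revealed, the two possible conditional means of $v^Tt$ differ by at most $2(\Psi^\Gamma\bar v)_i$. Orthogonality of martingale increments gives

$$
v^TM_Bv\le\sum_{i\in B}(\Psi^\Gamma\bar v)_i^2.
$$

Averaging over $B$ proves the matrix bound. Summing over the unit vectors $v$ of the fields gives at most $D^2|B|$, and summing over those of the couplings gives at most $2\Delta D^2|B|$. □
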